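\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite,times,mathptmx}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}

\title{\LARGE \bf A Short Analysis of the Adoption of Asymmetric Bidirectional Firewalls: When Is the Equilibrium Unique and Stable?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
A firewall that filters outgoing as well as incoming traffic protects networks that did not pay for it. Khouzani, Sen and Shroff modeled the adoption of such firewalls and stated that, although there are many equilibria, each initial state leads to a unique and stable one. With no restriction on rates and costs, that statement is false. For a positive purchase fee, we prove it on exactly the set of parameters where it is true. This set includes every firewall that is strictly worth buying when nobody else uses it. The proof reads off the sign of one coefficient of a quadratic and then integrates linear equations.
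\end{abstract}

\section{Introduction}
When an Internet service provider (ISP) filters the traffic leaving its subnet, every other ISP becomes safer, and the value of a firewall to those ISPs changes. Before a regulator can compare policies, it must know where this feedback takes the market and whether the outcome survives small disturbances. The main theorem of Khouzani, Sen and Shroff \cite[Theorem~2.3]{KSS}, on which their policy analysis rests, addresses both points. It asserts that, for non-cooperating firewalls, the equilibrium depends on the initial state and is unique and stable once that state is given.

This paper gives a short proof. The argument in \cite{KSS} aims to show that the incentive to buy decreases as adoption grows. It differentiates the incentive, solves a constrained maximization in two variables, and studies an auxiliary function. It then lists the equilibria in six cases and describes the motion through a phase portrait. The monotonicity can fail, and the theorem can fail with it, so the unrestricted statement has no proof. However, monotonicity is not needed: once denominators are cleared, the incentive is a \emph{concave quadratic}.

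Our results, all for a positive purchase fee, are as follows:
\begin{list}{\labelitemi}{\leftmargin=0.5em}
\item Under a sign condition (T), each initial state has one trajectory, which converges to an explicit stable equilibrium (Theorem~\ref{Thm:main}). Condition (T) holds in the whole configuration that \cite{KSS} treats as its general case, and also whenever the monotonicity claimed there is true. The proof is contained in \S\ref{subsec:main} and does not use non-cooperation.
\item If (T) fails, so do uniqueness and stability (Theorem~\ref{Thm:converse}). This can happen for non-cooperating firewalls.
\item Unless the incentive to buy or to enable has maximum exactly zero, the failures are confined to initial states on two line segments (Theorem~\ref{Thm:generic}).
\item For an unseeded market in which the first buyer strictly gains, and for the family of firewalls in \cite[Theorem~3.2]{KSS}, one substitution solves the regulator's problem (Theorem~\ref{Thm:reg}).
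\end{list}

\paragraph*{Related Literature}
The model, the two thresholds and the shape of the equilibrium set come from \cite{KSS}. A sequel \cite{KSS2} relates equilibrium levels to seeding and mandating. We know it only through its abstract, and we claim no priority for the formula for the limit. Incentives that first rise and then fall, and the tipping points they create, were found in epidemic models of security by Lelarge and Bolot \cite{LB} and Lelarge \cite{Lelarge}. The treatment of ties, and the fact that best-response trajectories are made of straight pieces traversed exponentially, are standard in evolutionary game theory \cite{GM,Sandholm}.

What we add is (a)~the concavity argument, (b)~a proof of stability from the continuity of the limit, and (c)~the exact range of validity of the theorem. No result of the cited works is used in the proofs.

\section{System Model}
We use the model of \cite{KSS}; Table~\ref{Table:notation} lists the notation. A fraction $y$ of the ISPs have not bought the firewall, a fraction $x$ run it, and the rest own it but keep it disabled. The state $(y,x)$ lies in the triangle $S=\{x,y\ge0,\ x+y\le1\}$. ISPs revise their choices at rate $\gamma$. At a revision, a non-owner buys with probability $u$, and an owner chooses to run the firewall with probability $v$. Thus
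\begin{equation}\label{ode}
\dot y=-\gamma yu,\qquad \dot x=\gamma yu+\gamma\big((1-y)v-x\big).
\end{equation}

\begin{table}
\centering
\caption{Notation}\label{Table:notation}
\begin{tabular}{c p{0.68\linewidth}}\hline
symbol & meaning\\ \hline
$\gamma,\ r>0$ & revision rate, discount rate\\
$\Lambda,\ \mu>0$ & attack rate per ISP, recovery rate\\
$a>0$ & scale of the discounted loss from intrusions\\
$c_0>0,\ c\ge0$ & purchase fee, running cost per unit time\\
$g,\ h$ & incentive to buy, incentive to enable\\
$\zeta,\ \zeta'$ & thresholds of $g$ and $h$\\ \hline
\end{tabular}
\end{table}

An attack on an unprotected ISP succeeds with probability $\Pi_1$ if the attacker's ISP runs the firewall, and $\Pi_0$ if it does not. For a protected target the probabilities are $\pi_1$ and $\pi_0$, where
\[
0\le\pi_1\le\pi_0\le\Pi_1\le\Pi_0=1.
\]
Firewalls are \emph{non-cooperating} if also $\pi_1\ge\pi_0\Pi_1$. We take $c_0>0$ throughout, as in the derivation of \cite[Theorem~2.3]{KSS}. Without a fee there is no difference between a non-owner and an owner whose firewall is disabled.

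\subsection{Utilities and Equilibrium Points}
Define the positive affine functions
\begin{align*}
L(x)&=\mu+\Lambda\big(\Pi_1x+\Pi_0(1-x)\big),\\
\ell(x)&=\mu+\Lambda\big(\pi_1x+\pi_0(1-x)\big).
\end{align*}
In the model \cite[(9), (10)]{KSS}, the utilities of staying unprotected and of buying the firewall are
\[
G_N=-a+\frac{a\mu}{L},\qquad G_E=-c_0-\frac cr-a+\frac{a\mu}{\ell}.
\]
An owner has already paid the fee, so the incentives to buy and to enable are
\[
g:=G_E-G_N,\qquad h:=g+c_0.
\]
ISPs play best responses: $u=1$ if $g(x)>0$, $u=0$ if $g(x)<0$, and $u\in[0,1]$ is arbitrary at a tie. The same rule links $v$ to $h$.\footnote{In the notation of \cite{KSS}, $u=v_{ne}$ and $v=v_{de}=1-v_{ed}$. The rule is misprinted in the text there; we state the one used in its analysis and its Fig.~1.}

A \emph{solution} is an absolutely continuous path in $S$ that satisfies \eqref{ode} with such $u,v$ for almost every $t\ge0$. Ties may be broken differently at different times. An \emph{equilibrium} is a point whose constant path is a solution. It is \emph{stable} if all solutions starting close enough to it stay in any prescribed neighborhood of it. This is Lyapunov stability; a point in a continuum of equilibria cannot attract all its neighbors.

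\subsection{Multiplicity, Uniqueness and Stability}\label{subsec:main}
We need one fact about the utilities.

\begin{Lemma}\label{Lem:concave}
Each of $g$ and $h$ has the same sign on $[0,1]$ as a concave polynomial.
\end{Lemma}
\begin{proof}
Each has the form $a\mu(1/\ell-1/L)-k$ with $k\ge0$. Multiplying by $L\ell>0$ gives $a\mu(L-\ell)-kL\ell$. This has degree at most two, and its coefficient of $x^2$ is $-k\Lambda^2(\Pi_0-\Pi_1)(\pi_0-\pi_1)\le0$.
\end{proof}

So an incentive that is positive at $0$ stays positive up to a threshold and is negative beyond it. With $\sup\emptyset=0$, put
\[
\zeta:=\sup\{x:g(x)>0\}\ \le\ \zeta':=\sup\{x:h(x)>0\},
\]
where $x$ ranges over $[0,1]$. Condition (T) consists of two requirements:
\begin{align*}
&g(0)>0,\ \text{ or }\ g\ge0\text{ at no more than one point};\tag{T1}\\
&h(0)>0,\ \text{ or }\ h<0\text{ on }(0,1].\tag{T2}
\end{align*}
It holds whenever $G_E(0)>G_N(0)$, an inequality that is part of the three-region configuration of \cite[\S II-B]{KSS}. It also holds whenever $g$ is strictly decreasing. By the lemma, (T) gives
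\begin{equation}\label{signs}
\begin{aligned}
&g>0\text{ on }[0,\zeta),&&g<0\text{ on }[\zeta,1]\text{ with at most one exception},\\
&h>0\text{ on }[0,\zeta'),&&h<0\text{ on }(\zeta',1].
\end{aligned}
\end{equation}

\begin{Theorem}\label{Thm:main}
Let $c_0>0$ and assume (T). Each $(y_0,x_0)\in S$ is the initial value of exactly one solution. Both of its coordinates converge monotonically, to
\begin{equation}\label{limit}
y^*=\frac{(1-\zeta)\,y_0}{1-\min\{x_0,\zeta\}},\qquad x^*=\min\{\zeta',1-y^*\},
\end{equation}
where $y^*=0$ if $\zeta=1$. This limit is a stable equilibrium. The equilibria are the points
\begin{equation}\label{eqset}
\big(y,\ \min\{\zeta',1-y\}\big),\qquad 0\le y\le1-\zeta.
\end{equation}
In particular, if $\zeta<1$ there are infinitely many, and the one reached depends on the initial value.
\end{Theorem}
\begin{proof}
\emph{1) Below $\zeta$, everyone adopts.} While $x<\zeta$ we have $u=v=1$, so $y$ and $1-x$ both decay at rate $\gamma$:
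\[
(y,\,1-x)=e^{-\gamma t}(y_0,\,1-x_0).
\]
If $\zeta=1$, this describes every solution for all time, and the theorem follows. Let $\zeta<1$. A solution with $x_0<\zeta$ reaches $(y^*,\zeta)$ in finite time. Restarting the clock there, we may assume $x_0\ge\zeta$ in the next two steps.

\emph{2) From $\zeta$ on, nobody buys.} Wherever $g\ge0$ we have $h>0$, hence $v=1$, and \eqref{ode} gives
\begin{equation}\label{push}
\dot x\ge-\dot y\ge0.
\end{equation}
So $x$ cannot fall below $\zeta$. By \eqref{signs}, $g(x(t))<0$, and hence $\dot y=0$, except on at most one level set of $x(t)$. A derivative vanishes almost everywhere on a level set, so \eqref{push} gives $\dot y=0$ there too. Thus $y\equiv y_0=y^*$.

\emph{3) The owners move $x$ toward $\zeta'$.} Now $\dot x=\gamma(1-y_0-x)\ge0$ below $\zeta'$, and $\dot x=-\gamma x\le0$ above it. So $|x-\zeta'|$ never increases: $x$ follows one of these two linear equations, and stops for good if it meets $\zeta'$. This determines the path, which tends monotonically to $\min\{\zeta',1-y_0\}$. The path is indeed a solution: take $u=0$ and, while it rests at $\zeta'$, take $v$ with $(1-y_0)v=\zeta'$.\footnote{These are best responses. We have $g\le0$ on $[\zeta,1]$, and $h(\zeta')=0$ if $0<\zeta'<1$. If $\zeta'=0$, then $h(0)\le0$ and we take $v=0$. If $\zeta'=1$, then $h(1)\ge0$ and $v=1$.}

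\emph{4) Stability.} We have shown that the solution from any $w\in S$ is unique, and moves monotonically in each coordinate to the point $\Phi(w)$ given by \eqref{limit}. Hence the equilibria are the fixed points of $\Phi$. By \eqref{limit}, $\Phi$ maps $S$ into the set \eqref{eqset} and fixes each point of that set. The solution stays in the rectangle with opposite corners $w$ and $\Phi(w)$. Since $\Phi$ is continuous, this rectangle shrinks to $e$ as $w$ tends to an equilibrium $e$. So $e$ is stable.
\end{proof}

The case $\zeta=1$, where full adoption is the only equilibrium, is also set aside as trivial in \cite{KSS}.

\subsection{Necessity of the Condition and the Phenomenon of Tipping}
Non-cooperation does not imply (T). Take $\pi_0=\Pi_1=\frac12$ and $\pi_1=\frac14$, with $\mu=r=c=1$, $\Lambda=4$, $a=60$ and $c_0=8$. Then $L=5-2x$ and $\ell=3-x$, so
\[
L\ell g=3(2x-1)(5-3x),\qquad L\ell h=60(2-x)-L\ell>0.
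\]
Owners always enable, and non-owners buy if $x>\frac12$ but not if $x<\frac12$. The solution from $(\frac12,0)$ is $(\frac12,\frac12-\frac12e^{-\gamma t})$, which converges to $(\frac12,\frac12)$. This limit is unstable, because the solution from $(\frac12-\epsilon,\frac12+\epsilon)$ converges to $(0,1)$ for every small $\epsilon>0$. Neither solution ever meets a tie, so no tie-breaking rule rescues the unrestricted statement.

The error in \cite{KSS} lies in the proof of its Lemma~2.2. That proof treats $z\mapsto z/(\mu+\eta z)^2$, where $\eta=L-\mu$, as increasing on $z\ge0$. The function decreases once $\eta z>\mu$.

In fact, (T) cannot be weakened at all.

\begin{Theorem}\label{Thm:converse}
Let $c_0>0$. If (T) fails, then some equilibrium is also the initial value of a solution with a different limit. In particular, that equilibrium is unstable.
\end{Theorem}
\begin{proof}
Let $f=g$ if (T1) fails, and $f=h$ otherwise. By Lemma~\ref{Lem:concave}, $\{f\ge0\}$ is an interval $[\xi,b]$ with $b>0$. Since $f(0)\le0$, we have $f(\xi)=0$. Also $f(b)=0$ if $b<1$. Put
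\[
\bar x(t)=\min\{b,\ 1-(1-\xi)e^{-\gamma t}\}.
\]
If $f=g$, then $\xi<b$, and the solution $(1-\bar x,\bar x)$ leaves the equilibrium $(1-\xi,\xi)$. If $f=h$, then $(0,\xi)$ is an equilibrium. The solution $(0,\xi e^{-\gamma t})$ leaves it if $\xi>0$, and the solution $(0,\bar x)$ leaves it if $\xi=0$.
\end{proof}

Even without (T), the proof of Theorem~\ref{Thm:main} covers almost all initial values, apart from a borderline case of the parameters.

\begin{Theorem}\label{Thm:generic}
Let $c_0>0$, and suppose that neither $g$ nor $h$ has maximum exactly $0$ on $[0,1]$. Let $\xi$ and $\xi'$ be the least points where $g\ge0$ and $h\ge0$, respectively ($+\infty$ if there is none). If $x_0\ne\xi'$ and $y_0\ne1-\xi$, then the solution from $(y_0,x_0)$ is unique and converges to a stable equilibrium.
\end{Theorem}
\begin{proof}
If $\xi$ is finite, then $\xi<\zeta$, and by Lemma~\ref{Lem:concave}, $g$ is positive on $(\xi,\zeta)$ and negative outside $[\xi,\zeta]$. The same holds for $h,\xi',\zeta'$. Consider three relatively open subsets of $S$.

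On $\{x<\xi'\}$ we have $u=v=0$, and the solution is $(y_0,x_0e^{-\gamma t})$. On $\{x>\xi',\ 1-y<\xi\}$ nobody buys, since $x\le1-y<\xi$, and Step~3 applies. On $\{x>\xi\}$ the signs are those of \eqref{signs}, and Steps~1--3 apply. In each case the path is monotone and stays in the set, and its limit is an equilibrium in the set that depends continuously on the initial value. The rectangle argument of Step~4 gives stability.

The remaining initial values have $\xi'<x_0\le\xi<1-y_0$. Here $v=1$ and $\dot x\ge\gamma(1-y_0-\xi)>0$ as long as $x\le\xi$. So the solution crosses $x=\xi$ at a single instant, with $u=0$ before it and $u=1$ just after it, and enters the third set.
\end{proof}

\section{The Regulator's Problem: Choosing the Protection on Outgoing Traffic}
Lemma~\ref{Lem:concave} also replaces the implicit differentiation in \cite[\S III]{KSS}. As there, the market starts from $(y_0,x_0)=(1,0)$, the regulator chooses $\Pi_1\in[\pi_0,1]$, and
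\begin{equation}\label{family}
\pi_1=\pi_0\Pi_1+\alpha\pi_0(1-\Pi_1)
\end{equation}
for a fixed $\alpha\in[0,1]$. The social and security utilities are
\[
U(x)=xG_E+(1-x)G_N,\qquad V(x)=U(x)+(c_0+c/r)x.
\]
We assume $g(0)>0$, since otherwise the unseeded state is itself an equilibrium. This assumption does not involve $\Pi_1$, and it forces $\pi_0<1$. By \eqref{limit}, $x^*=\zeta$.

\begin{Theorem}\label{Thm:reg}
Assume $c_0>0$, $g(0)>0$, \eqref{family} and an unseeded start. There is an $s^*\in(0,1-\pi_0]$, independent of $\Pi_1$, such that
\[
x^*=s^*/\max\{s^*,\,1-\Pi_1\}.
\]
Every $\Pi_1\in[\pi_0,1-s^*]$, and so every $\Pi_1$ with $x^*<1$, maximizes $U(x^*)$. The choice $\Pi_1=1-s^*$ maximizes $V(x^*)$, and it is the only maximizer if $(1-\alpha)\pi_0>0$.
\end{Theorem}
\begin{proof}
Put $s=(1-\Pi_1)x\in[0,1-\pi_0]$. Then
\[
L=\mu+\Lambda(1-s),\qquad \ell=\mu+\Lambda\pi_0\big(1-(1-\alpha)s\big),
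\]
so $g$ and $G_E$ depend on $(x,\Pi_1)$ only through $s$. Lemma~\ref{Lem:concave}, applied with $\Pi_1=\pi_0$, gives an $s^*\in(0,1-\pi_0]$ such that $g>0$ for $s<s^*$ and $g<0$ for $s>s^*$. This yields the formula for $x^*$, and $s=\min\{s^*,1-\Pi_1\}$ at equilibrium.

Either $x^*=1$ or $g(x^*)=0$, so $U(x^*)=G_E(x^*)$. This is nondecreasing in $s$, and strictly increasing if $(1-\alpha)\pi_0>0$. It is therefore largest when $\Pi_1\le1-s^*$. The other term of $V(x^*)$ is largest exactly when $x^*=1$, that is, when $\Pi_1\ge1-s^*$.
\end{proof}

The statement about $U$ is \cite[Theorem~3.2]{KSS} under that paper's standing assumption $0<x^*<1$. The formula for $x^*$ shows free-riding directly: stronger outgoing protection is exactly offset by lower adoption. The statement about $V$ corrects \cite[Theorem~3.3]{KSS}, which selects $\Pi_1=1$. Weakening outgoing protection improves security only until adoption is complete.

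\section{Conclusion}
For a positive purchase fee, every initial state leads to a unique and stable equilibrium if and only if (T) holds, and in particular whenever the first buyer strictly gains. The proof uses only the signs of the two incentives, which a concave quadratic controls. The dynamic argument therefore carries over to any other continuous utilities with $h=g+c_0$ and the sign pattern \eqref{signs}. We have not treated heterogeneous ISPs, for which there would be many thresholds.

\end{document}
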